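# Prescribing the Limit of Differential Dynamic Programming for Dynamic Games by a Change of State Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The open-loop and feedback Nash equilibria of a dynamic game do not depend on the coordinates used for the state. This paper asks how much the output of differential dynamic programming (DDP) depends on them. We consider trajectories of smooth non-zero sum games along which the input matrices have full column rank and explicit nondegeneracy conditions hold. These conditions are generic in the costs when the Jacobian of the dynamics has full row rank. Any such trajectory whose last two actions satisfy the feedback Nash conditions is a fixed point of DDP in suitable coordinates, and the first-order conditions at those two stages are necessary. If the last three actions satisfy the conditions, the coordinates can be chosen so that DDP converges locally to the trajectory at a multistep quadratic rate. The earlier actions are subject to no equation. We also show that a finite-order Taylor recursion which is coordinate-free and additive in state costs can only produce solutions of the open-loop necessary conditions. A linear quadratic example is solved exactly.

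## I. INTRODUCTION

A dynamic game models several agents who steer one system toward different goals. Feedback equilibria of nonlinear games can rarely be computed exactly, so they are approximated around a trajectory. Di and Lamperski [1] adapted differential dynamic programming (DDP) to this setting, replacing each stage of the Bellman recursion by a quadratic game.

To run DDP, one must first write the state in coordinates, such as Cartesian or polar. The choice has no effect on the game. With a single agent, it affects the iterates of DDP but not the equations that its fixed points satisfy.

This paper shows that, with several agents, the coordinates can dictate nearly the whole trajectory. Suppose that the input matrices have full column rank and that the nondegeneracy conditions of Section III-C hold. Then all but the last two actions of a fixed point can be prescribed, and so can all but the last three actions of a locally attracting fixed point. The quadratic stage games satisfy strict second-order conditions, and no player gains from a small deviation from the returned policies. These checks therefore give no warning.

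The cause is that each player's cost responds at first order to the actions of the others. The curvature of a rival's policy enters the value Hessians at the same stage, the gains one stage earlier, and the actions two stages earlier. DDP sets this curvature to zero, and whether a policy has zero curvature depends on the coordinates.

### A. Related Work

Theorem 1 of [1] asserts local quadratic convergence to strict nondegenerate open-loop equilibria. Its proof treats the derivative of each cost with respect to *all* actions as small near equilibrium, although equilibrium controls only the derivative with respect to the player's own actions. Without a further assumption the assertion fails: on a linear quadratic game, DDP returns the feedback equilibrium in one step, and this generally differs from the open-loop one [9]. The sequel [2] describes the returned policies as local feedback $O(\epsilon^2)$-Nash equilibria. Theorem 1(c) below shows that even stronger guarantees of this type need not locate the trajectory.

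Iterative linear quadratic games [3] use a similar recursion. The closest work is that of Laine et al. [4]. They explain why exact feedback conditions involve high derivatives of the policies, define quasi-Nash equilibria by dropping them, and bound the resulting error in the policy gradients by the dropped curvature. The approximation has been extended to Stackelberg and mixed hierarchies [5], [6], and a related truncation is used in macroeconomics [8]. Coordinates are also changed in practice for numerical reasons [7]. It is thus known that these methods are inexact. To our knowledge, the range of their outputs on a fixed game, as the coordinates vary, has not been determined.

The idea that off-path behavior can support many outcomes is old. It appears as informational nonuniqueness in [9, Ch. 6], and in the contrast between nonlinear and linear consistent conjectures in duopoly [10], [11]. Our construction draws on it. Here, however, the gains must also solve the stage games of DDP, and the iteration must converge.

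### B. Paper Outline

Section II poses the problem. Section III recalls the algorithm and states the assumptions. Section IV gives the results, Section V the example, and Section VI the conclusions. The lemmas are proved in the appendix.

## II. DYNAMIC GAMES AND CHANGES OF COORDINATES

There are $N\ge2$ players. The state is $x_k\in\mathbb R^{n_x}$, player $n$ chooses $u_{n,k}$, and $u_k\in\mathbb R^{n_u}$ stacks these actions. With $x_0$ given, player $n$ minimizes

$$J_n(u)=\sum_{k=0}^T c_{n,k}(x_k,u_k),\qquad x_{k+1}=f_k(x_k,u_k). \tag{1}$$

All data are $C^\infty$, and $T\ge2$. A terminal cost can be absorbed into $c_{n,T}$. The open-loop necessary conditions are $\mathcal J(u)=0$, where $\mathcal J$ collects the derivatives $\partial J_n/\partial u_{n,k}$.

A *chart* $\gamma$ is a sequence of diffeomorphisms $y=\gamma_k(x)$ of $\mathbb R^{n_x}$. In the chart, the dynamics are $\gamma_{k+1}(f_k(\gamma_k^{-1}(y),u))$ and the costs are $c_{n,k}(\gamma_k^{-1}(y),u)$. The actions and the functions $J_n$ are unchanged. So are the action sequences of all open-loop and feedback equilibria.

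**Problem 1.** *Which action sequences are fixed points of DDP in some chart? Which of them can be made locally attracting?*

## III. THE ALGORITHM AND ITS STAGE MATRICES

Blocks always refer to the partition of $\mathbb R^{n_u}$ by players. Given arrays $M_1,\dots,M_N$ with $n_u$ rows each, $\operatorname{own}(M_n)$ takes the rows of player $n$ from $M_n$ and stacks them over $n$.

Let $\mathbb F$ be the space of $n_u\times n_u$ matrices with symmetric diagonal blocks. A matrix in $\mathbb F$ is *regular* if it is invertible and its diagonal blocks are positive definite.

### A. Algorithm Overview

Let $\bar z_k=(\bar x_k,\bar u_k)$ be a trajectory, and let $\operatorname{quad}$ denote the second-order Taylor polynomial. The backward pass of [1] starts from $\tilde V_{n,T+1}=0$ and forms

$$\tilde Q_{n,k}=\operatorname{quad}\big(c_{n,k}+\tilde V_{n,k+1}\circ f_k\big)_{\bar z_k}. \tag{2}$$

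It solves

$$\operatorname{own}(\nabla_u\tilde Q_{n,k})=\tilde H_k+\tilde P_k\delta x+\tilde F_k\delta u=0 \tag{3}$$

for $\delta u=\tilde s_k+\tilde K_k\delta x$, and substitutes this into $\tilde Q_{n,k}$ to obtain $\tilde V_{n,k}$. The forward pass applies these affine policies to (1).

One iteration defines a map $\mathcal D$ on action sequences, which is smooth on the open set where all $\tilde F_k$ are invertible. We write $\mathcal D_\gamma$ for the same map computed in the chart $\gamma$. A sequence is a fixed point exactly when all $\tilde s_k$ vanish. A fixed point is *regular* if every $\tilde F_k$ is regular. Each quadratic stage game then has a unique equilibrium, which is strict.

### B. Stage Matrices

Fix a target trajectory $(\hat x,\hat u)$, and let $A_k,B_k$ be the Jacobians of $f_k$ along it. **We assume that $B_0,\dots,B_{T-1}$ have full column rank.** In particular, $n_x\ge n_u$. At stage $k$ we put $\xi=x-\hat x_k$, and $O_j$ denotes a smooth function of size $O(\|\xi\|^j)$.

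Let $W=(W_n)$ be continuation costs with gradients $p=(p_n)$ and Hessians $S=(S_n)$ at $\hat x_{k+1}$. Put $Q_n=c_{n,k}+W_n\circ f_k$. At $(\hat x_k,\hat u_k)$, define

$$\psi_n=\nabla_uc_{n,k}+B_k^\top p_n,\qquad \Psi_k(p)=[\psi_1\ \cdots\ \psi_N],\qquad H_k(p)=\operatorname{own}(\psi_n), \tag{4}$$

$$[P_k\ \ F_k](p,S)=\operatorname{own}\big([\nabla^2_{ux}Q_n\ \ \nabla^2_{uu}Q_n]\big)=L_k(p)+\operatorname{own}(B_k^\top S_n)\,[A_k\ \ B_k]. \tag{5}$$

Here $L_k$ is affine in $p$. For $k<T$, the rank assumption implies that $p\mapsto\Psi_k(p)$ is onto, and that $S\mapsto F_k(p,S)$ maps onto $\mathbb F$.

Suppose that $H_k=0$ and $F_k$ is invertible. Then $\operatorname{own}(\nabla_uQ_n)=0$ has a unique local solution $u=\sigma_k[W](x)$ through $(\hat x_k,\hat u_k)$. The exact local Bellman operator is

$$\mathcal B_k[W]_n(x)=Q_n(x,\sigma_k[W](x)).$$

The gain, the closed-loop matrix, and the gradients of $\mathcal B_k[W]$ are

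$$K=-F_k^{-1}P_k,\qquad \Phi=A_k+B_kK,\qquad p_n^-=\nabla_xc_{n,k}+A_k^\top p_n+K^\top\psi_n. \tag{6}$$

A Schur complement gives

$$\det F_k\,\det\Phi=\det\begin{bmatrix}A_k&B_k\\P_k&F_k\end{bmatrix}. \tag{7}$$

By (5) and row operations, the right side does not depend on $S$.

For one agent, a team, or a two-player zero-sum game, $H_k=0$ forces $\Psi_k=0$. The gain then drops out of $p^-$. We study the opposite case, in which $\Psi_k$ has rank $N$.

### C. Admissible Trajectories

An $n_u\times N$ matrix is *transversal* if it has a nonsingular $N\times N$ submatrix that uses one row from each player's block. For scalar actions, this means that the matrix is invertible.

A pair $(p,S)$ is *nondegenerate* at stage $k$ if $H_k=0$, $F_k$ is regular, $K$ has rank $n_u$, $F_k^{-\top}\Psi_k$ is transversal, and $\Phi$ is invertible. The condition on $\Phi$ is waived at $k=T$.

A costate $p$ is *steerable* at stage $k\ge1$ if $H_k(p)=0$ and there is an $S^\circ$ with $F_k(p,S^\circ)=0$ for which $P^\circ=P_k(p,S^\circ)$ satisfies:

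1. $\begin{bmatrix}A_k&B_k\\P^\circ&0\end{bmatrix}$ is invertible.
2. $Y=P^\circ B_{k-1}$ and its block diagonal part $\Lambda$ are invertible.
3. $(Y\Lambda^{-1})^{-\top}\Psi_k(p)$ is transversal.

At stage $0$, steerable means only that $H_0(p)=0$.

**Definition 1.** Let $2\le d\le T$ and $m=T-d+1$. The target is *$d$-admissible* if the following hold.

- **(A1)** The recursion $V^\star_{T+1}=0$, $V_k^\star=\mathcal B_k[V^\star_{k+1}]$ is defined for $m<k\le T$. At each of these stages, the gradients and Hessians of $V^\star_{k+1}$ form a nondegenerate pair.
- **(A2)** The costate $\nabla V^\star_{m+1}$ is steerable at stage $m$.
- **(A3)** At each stage $1\le k<m$, some costate is steerable.

The only equations imposed on $\hat u$ are the first-order feedback Nash conditions for its last $d$ actions:

$$H_k(\nabla V^\star_{k+1})=0,\qquad m\le k\le T. \tag{8}$$

The next lemma shows that the rank conditions are generic. It is proved in Appendix A.

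**Lemma 1.** *Suppose that $[A_k\ B_k]$ has rank $n_x$ for $k<T$, and that (8) holds with $F_k$ regular for $k>m$. Then $\hat u$ becomes $d$-admissible after arbitrarily small quadratic polynomials are added to the costs. Admissibility persists under small smooth perturbations that preserve (8).*

**Remark 1.** Condition (A3) often holds by inspection. Let $f_k=a_k(x)+B_ku$ and $c_{n,k}=q_{n,k}(x)+\|u_n\|^2$. Suppose that $A_k$ is invertible and $[B_k\ \ A_kB_{k-1}]$ has full column rank. Then $L_k=[0\ \ 2I]$, which gives condition 1. We can choose $S^\circ$ with $F_k=0$ and $Y=I$, and choose $p$ with $H_k=0$ and $\Psi_k$ transversal. This covers Euler-discretized double integrators, and unicycles at nonzero speed, with arbitrary state costs.

## IV. PRESCRIBING THE LIMIT

The main result is the following.

**Theorem 1.** *Let $B_0,\dots,B_{T-1}$ have full column rank, and let $\hat u$ be $d$-admissible. Then there is a chart $\gamma$ with these properties.*

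*(a) The sequence $\hat u$ is a regular fixed point of $\mathcal D_\gamma$.*

*(b) If $d\ge3$, then DDP converges locally to $\hat u$. For $u$ near $\hat u$,*

$$\|\mathcal D_\gamma^{\,T+1}(u)-\hat u\|\le C\|u-\hat u\|^2.$$

*(c) Let the players use the policies that DDP returns at $\hat u$. From $x_0$, every small nonzero unilateral deviation in actions raises the deviator's cost. From a state at small distance $\epsilon$ from $\hat x_k$, $k\ge1$, a small unilateral deviation gains at most $C\epsilon^{2d}$.*

*The maps $\gamma_k$ can be taken arbitrarily $C^1$-close to the identity. If $\hat x_0,\dots,\hat x_T$ are distinct, they can be taken independent of $k$.*

*Conversely, in any game and any chart, every fixed point satisfies (8) for $k=T-1,T$.*

Subsection IV-A constructs nearly subgame perfect policies through the target. Subsection IV-B describes DDP when such policies are affine, and Subsection IV-C finds a chart that makes them affine. The last two subsections treat small changes of coordinates and coordinate-free recursions.

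### A. Policies Through the Target

The first step is that terms of degree $j+1$ in the continuation costs control all terms of degree $j$ one stage earlier. The proof is in Appendix B.

**Lemma 2.** *Let the derivatives $(p,S)$ of $W$ be nondegenerate at a stage $k<T$. For $j\ge1$ and a tuple $\tau=(\tau_n)$ of homogeneous polynomials of degree $j+1$, put*

$$(\mathcal L_j\tau)(\xi)=-\Psi_k^\top F_k^{-1}\operatorname{own}\big(B_k^\top\nabla\tau_n(\Phi\xi)\big).$$

*Then $\mathcal L_j$ maps onto the $N$-tuples of homogeneous polynomials of degree $j$. For $j\ge2$, with $\tau$ centered at $\hat x_{k+1}$,*

$$\mathcal B_k[W+\tau]=\mathcal B_k[W]+\mathcal L_j\tau+O_{j+1}.$$

*Moreover, the map $S\mapsto p^-$ in (6) is a submersion at $S$.*

Lemma 2 moves $p^-$ only locally. The next lemma reaches the first-order condition of the preceding stage, however far $\hat u_{k-1}$ is from equilibrium, while keeping the second-order conditions at stage $k$. It is proved in Appendix C.

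**Lemma 3.** *Let $1\le k<T$. Suppose that $p$ is steerable at stage $k$ and that some costate is steerable at stage $k-1$. Then there is an $S$ such that $(p,S)$ is nondegenerate at stage $k$ and $p^-$ is steerable at stage $k-1$.*

Consider smooth local policies with $\pi_k(\hat x_k)=\hat u_k$. Their true costs-to-go are given by $V^\pi_{n,T+1}=0$ and

$$Q^\pi_{n,k}=c_{n,k}+V^\pi_{n,k+1}\circ f_k,\qquad V^\pi_{n,k}(x)=Q^\pi_{n,k}(x,\pi_k(x)).$$

Their residuals are

$$r_k(x)=\operatorname{own}\big(\nabla_uQ^\pi_{n,k}(x,\pi_k(x))\big).$$

We call $\pi$ *$d$-stationary* if $r_0=O_2$, if $r_k=O_d$ for $k\ge1$, and if each matrix $F_k$ formed from $V^\pi_{k+1}$ is regular. This property does not depend on the chart.

Appendix D combines Lemmas 2 and 3 to give the following.

**Lemma 4.** *If $\hat u$ is $d$-admissible, there is a $d$-stationary $\pi$ such that $\pi_0$ is affine and $K_k=D\pi_k(\hat x_k)$ has rank $n_u$ for $k\ge1$.*

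### B. DDP Near Affine Policies

The next lemma is proved in Appendix E.

**Lemma 5.** *Suppose that each $\pi_k$ is affine near $\hat x_k$. If $\pi$ is $2$-stationary, then $\hat u$ is a regular fixed point of $\mathcal D$, and the backward pass at $\hat u$ returns $\pi$. If $\pi$ is $3$-stationary, then $(D\mathcal D(\hat u))^{T+1}=0$.*

### C. Proof of Theorem 1

Take $\pi$ from Lemma 4. For $1\le k\le T$, let $K_k^\dagger$ be a right inverse of $K_k$. Let $\chi$ be a smooth compactly supported function equal to $1$ near the origin, and set

$$\gamma_k(x)=x+\chi(\xi/\rho)\,K_k^\dagger\big(\pi_k(x)-\hat u_k-K_k\xi\big). \tag{9}$$

Let $\gamma_0$ and $\gamma_{T+1}$ be the identity. The last factor in (9) is $O_2$, so $\|\gamma_k-\mathrm{id}\|_{C^1}=O(\rho)$. Hence $\gamma_k$ is a diffeomorphism for small $\rho$. If the target states are distinct, the corrections have disjoint supports that avoid $\hat x_0$, and they can be summed into a single map.

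Near $\hat x_k$ we have

$$\pi_k(x)=\hat u_k+K_k(\gamma_k(x)-\hat x_k).$$

So $\pi$ is affine in the chart, and Lemma 5 gives (a). If $d\ge3$, the smooth map $\mathcal D_\gamma^{\,T+1}$ has zero derivative at its fixed point $\hat u$. This gives (b).

For (c), start at stage $k$ at distance $\epsilon$ from $\hat x_k$, with $\epsilon=0$ if $k=0$. Let player $n$ deviate from $\pi_{n,j}(x_j)$ by $w_j$ at each stage $j\ge k$. By telescoping, the change in that player's cost is

$$\sum_{j=k}^T\big(Q^\pi_{n,j}(x_j,u_j)-Q^\pi_{n,j}(x_j,\pi_j(x_j))\big).$$

The states stay within $O(\epsilon+\|w\|)$ of the target. By $d$-stationarity, there is a $\mu>0$ such that, for small $\epsilon$ and $w$, the sum is at least

$$2\mu\|w\|^2-C'(\epsilon+\|w\|)^d\|w\|\ \ge\ \mu\|w\|^2-C\epsilon^{2d}.$$

This proves (c).

For the converse, consider a fixed point in any chart. Then $\tilde H_T=0$, which is (8) at $k=T$. The gain $\tilde K_T$ is the derivative of the exact last-stage policy, so (6) gives $\nabla\tilde V_T=\nabla V_T^\star$. Thus $\tilde H_{T-1}=0$ is (8) at $k=T-1$. Neither equation depends on the chart. ∎

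**Remark 2.** There is an analogue of (a) for the variant that linearizes $f_k$ in (2), as in [3], while keeping the full cost Hessians. Assume that $\hat u$ is $2$-admissible for the game with dynamics linearized along it. Assume also that $\nabla_xc_{1,k},\dots,\nabla_xc_{N,k}$ are independent along it for each $k\ge1$. The only direct effect of a chart $\gamma_k=\mathrm{id}+O_2$ on this backward pass is to add $-\sum_i\partial_{x^i}c_{n,k}\nabla^2\gamma_k^i$ to $\nabla^2\tilde V_{n,k}$. By independence, the Hessians $S_k$ from Step 1 of Appendix D can all be produced. Then $\hat u$ is a regular fixed point.

### D. Small Changes of Coordinates

For a distant target, the chart (9) may have large second derivatives, and the basin of attraction may be small. Neither happens for targets near a nondegenerate, linearly stable fixed point.

**Theorem 2.** *Let $\hat u$ be a regular fixed point of $\mathcal D$ at which $B_0,\dots,B_{T-1}$ have full column rank. Suppose that the derivatives $(p_{k+1},S_{k+1})$ of $\tilde V_{k+1}$ are nondegenerate at each stage $1\le k\le T$. Let $u'$ satisfy (8) for $k=T-1,T$, with $\delta=\|u'-\hat u\|$ small. Then $u'$ is a regular fixed point in a chart with $\|\gamma_k-\mathrm{id}\|_{C^l}=O(\delta)$ for every $l$. If $D\mathcal D(\hat u)$ has spectral radius below one, then $u'$ attracts a neighborhood of $\hat u$ that is independent of $\delta$.*

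The spectral condition always holds for linear quadratic games, because $\mathcal D$ is then constant.

*Proof.* Take $u'$ as the target, and mark its data by primes. Put $p'_T=\nabla V^\star_T(x'_T)=p_T+O(\delta)$. For $1\le k<T$, choose $p_k'=p_k+O(\delta)$ with $H'_{k-1}(p_k')=0$. By Lemma 2 and the implicit function theorem, there are $S'_{k+1}=S_{k+1}+O(\delta)$ for which (6) sends $p'_{k+1}$ to $p'_k$. Put $S_1'=S_1$, and let $K_k'$ be the resulting gains.

Set $\pi_k=u_k'+K'_k\xi+h_k(\xi)$, where $h_k$ is a homogeneous quadratic and $h_0=0$. The term $h_k$ adds $\Psi_k'^\top h_k+O_3$ to $V_k^\pi$, and $\Psi'_k$ has rank $N$. Working backward, we can therefore arrange $\nabla^2V_k^\pi=S_k'$. The choice $h_k=0$ works when $\delta=0$, so we can take $h_k=O(\delta)$.

This $\pi$ is $2$-stationary. Formula (9), with $\rho$ fixed, and Lemma 5 give the first claim. As $\delta\to0$, we have $\mathcal D_\gamma\to\mathcal D$ in $C^1$ on a fixed neighborhood of $\hat u$. Under the spectral condition, $\mathcal D_\gamma$ is thus a contraction on a fixed ball in an adapted norm. ∎

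### E. Coordinate-Free Recursions

One might hope to remove the dependence by changing the value update or raising its order. The next result shows what this would cost.

Fix $\ell\ge2$, and let $\operatorname{Tay}_\ell$ denote Taylor truncation at degree $\ell$. A *model* is a tuple $q=(q_n)$ of polynomials of degree at most $\ell$ in $(\delta x,\delta u)$, with $\operatorname{own}(\nabla_uq_n(0))=0$ and $\operatorname{own}(\nabla^2_{uu}q_n(0))$ regular. A *rule* $\mathcal R$ assigns to each model a tuple of polynomials of degree at most $\ell$ in $\delta x$. A trajectory is a *solution* of the rule if the recursion

$$\tilde V_{T+1}=0,\qquad q^{(k)}=\operatorname{Tay}_\ell\big(c_{n,k}+\tilde V_{n,k+1}\circ f_k\big)_{n=1}^N,\qquad \tilde V_k=\mathcal R(q^{(k)})$$

along it produces a model at every stage.

A rule is *additive* if $\mathcal R(q+h)=\mathcal R(q)+h$ whenever $h$ depends only on $\delta x$. This expresses that a cost on the current state cannot affect the current decision. A rule is *coordinate-free* if

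$$\mathcal R\big(\operatorname{Tay}_\ell\, q(\phi(\cdot),\cdot)\big)=\operatorname{Tay}_\ell\big(\mathcal R(q)\circ\phi\big)$$

for every local diffeomorphism $\phi$ that fixes the origin. The regular fixed points of DDP are the solutions of an additive rule with $\ell=2$.

**Theorem 3.** *Every solution of an additive, coordinate-free rule satisfies $\mathcal J(u)=0$.*

*Proof.* Take $\phi=\mathrm{id}+g$, with $g$ homogeneous of degree $\ell$. After truncation, composing with $\phi$ adds $\nabla_xq_n(0)^\top g$ to $q_n$, and adds $\nabla\mathcal R(q)_n(0)^\top g$ to $\mathcal R(q)_n$. The two properties force these increments to agree for every $g$. Hence $\nabla\mathcal R(q)_n(0)=\nabla_xq_n(0)$, and

$$\nabla\tilde V_{n,k}=\nabla_xc_{n,k}+A_k^\top\nabla\tilde V_{n,k+1}.$$

This is the open-loop adjoint equation. Therefore $\nabla_uq^{(k)}_n(0)=\nabla_{u_k}J_n$, and the model condition gives $\mathcal J(u)=0$. ∎

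The rule $\mathcal R(q)=q(\cdot,0)$ has both properties. No rule with both properties reproduces the feedback equilibria of all linear quadratic games.

## V. EXAMPLE

Two players move scalar states according to $x^n_{k+1}=x^n_k+u_{n,k}$. Their costs are

$$c_{n,k}=\tfrac12u_n^2\quad(k<T),\qquad c_{n,T}=\tfrac12(u_n-x^n)^2+\tfrac12(x^n)^2+u_{3-n}.$$

Backward induction gives

$$u_T=x_T,\qquad u_k=-\frac{x_k}{T-k+1}\quad(k<T),\qquad V^\star_{n,k}=\frac{\tfrac12(x^n)^2+x^{3-n}}{T-k+1}. \tag{10}$$

Each $J_n$ is strictly convex in the player's own actions, and the rival's actions enter it additively. The unique open-loop equilibrium therefore follows the same trajectory. In the coordinates $x$, DDP finds it in one step.

Along (10), the matrices $F_k$, $K$ and $\Phi$ are nonzero multiples of $I$, with $F_k$ positive, and $\Psi_k$ is a nonzero multiple of $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. For $1\le k<T$ we have $P^\circ=Y=-I$ along any trajectory. So every trajectory whose last $d$ actions obey (10) is $d$-admissible.

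By Theorem 1, the set of fixed points over all charts is exactly

$$\{u:\ u_{T-1}=-x_{T-1}/2,\ \ u_T=x_T\}.$$

For $T\ge3$, every choice of $u_0,\dots,u_{T-3}$, continued by (10), is locally attracting in some chart.

The dependence is already present in polar coordinates $(\varrho,\theta)$, which we need only near the trajectory. Let $T=2$ and $x_0=(3,\tfrac16)$, so that the equilibrium has $u_0=(-1,-\tfrac1{18})$. Consider instead

$$\hat u_0=(-1,-\tfrac16),\qquad \pi_1=\big(-\tfrac\varrho2+\tfrac\theta3,\ -\tfrac{4\theta}3\big),\qquad \pi_2=(\varrho,\theta).$$

Then $\hat x_1=(2,0)$ and $\hat x_2=(1,0)$. Near a point $(a,0)$ with $a>0$,

$$\varrho=a+\xi_1+\frac{\xi_2^2}{2a}+O_3,\qquad \theta=\frac{\xi_2}a-\frac{\xi_1\xi_2}{a^2}+O_3.$$

Substitution gives $r_2=\pi_2-x=O_2$, $F_2=I$, $H_1=0$, and

$$F_1=\begin{bmatrix}2&-1\\0&3\end{bmatrix},\qquad P_1=\begin{bmatrix}1&-1\\0&2\end{bmatrix},\qquad K_1=\begin{bmatrix}-1/2&1/6\\0&-2/3\end{bmatrix}.$$

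Thus $F_1K_1+P_1=0$, and $r_1=O_2$. Next, $\nabla V^\pi_{1,1}=(1,\tfrac13)$ and $\nabla V^\pi_{2,1}=(\tfrac12,\tfrac16)$, so $H_0=0$. Finally,

$$F_0=\begin{bmatrix}3/2&1/6\\-1/12&17/12\end{bmatrix}.$$

Let $\pi_0$ be affine in polar coordinates, with value $\hat u_0$ and Cartesian derivative $-F_0^{-1}P_0$ at $x_0$. Lemma 5 shows that this trajectory is a regular fixed point of DDP in polar coordinates. At this fixed point, the second player's first move is three times its equilibrium value.

## VI. CONCLUSION

Under the rank conditions of Section III, a change of state coordinates can prescribe all but two actions of a DDP fixed point, and all but three actions of a local limit. A guarantee that DDP is close to a feedback equilibrium must therefore use information about the coordinates, such as the curvature of the equilibrium policies in them. Among additive finite-order rules, removing the dependence forces the open-loop conditions.

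We have not treated games with fewer states than inputs, constraints, or reparametrizations of the actions. It also remains open whether every $2$-admissible trajectory can be made attracting. Theorem 2 gives this only near a nondegenerate, linearly stable fixed point.

## APPENDIX: PROOFS OF LEMMAS

We omit the stage index when it is fixed.

### A. Proof of Lemma 1

Let column $n$ of $\Psi^\bullet$ be the unit vector of the first input of player $n+1$, with indices taken modulo $N$. This matrix is transversal and has zero own blocks.

Adding quadratic polynomials to the stage-$k$ costs shifts $\Psi$, $P$ and $F\in\mathbb F$ arbitrarily and independently. It does not affect later stages. We work backward from $k=T$. At each stage $k\ge m$, first restore $H=0$ by a linear term. If the later perturbations were small, this term is small, and $F$ remains regular for $k>m$.

The remaining requirements follow from the nonvanishing of finitely many rational functions of the shifted quantities. It suffices to show that each requirement can be met separately with $H=0$.

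For $k>m$, take $F=I$ and $\Psi=\Psi^\bullet$, which gives transversality. The gain $K=-P$ is arbitrary, and it can have rank $n_u$ because $n_x\ge n_u$. For $k<T$, the matrix $[A\ B]$ is onto, so we can choose $K$ to vanish on a complement of $\ker A$, with $BK$ mapping $\ker A$ onto a complement of $\operatorname{range}A$. Then $\Phi$ is invertible.

For $1\le k\le m$, fix $p$ with $H=0$, using the exact costate if $k=m$. Fix $S^\circ$ with $F=0$, and shift only $P$ and $\Psi$. The kernel of $[A\ B]$ has dimension $n_u$, and it projects injectively to the state space because $B$ is injective. Any $P^\circ$ that is injective on this projection satisfies condition 1. Conditions 2 and 3 hold when $P^\circ B_{k-1}=I$ and $\Psi=\Psi^\bullet$.

For persistence, note that the regularity and rank conditions are open. The surjectivity noted after (5) lets us correct the witnesses $(p,S^\circ)$ continuously so that $H=0$ and $F=0$ still hold. ∎

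### B. Proof of Lemma 2

Let $j\ge2$. Adding $\tau$ leaves $F$ unchanged. Along the old solution $\sigma[W]$, the new stationarity equation has residual

$$\operatorname{own}\big(B^\top\nabla\tau_n(\Phi\xi)\big)+O_{j+1}.$$

The solution therefore changes by $-F^{-1}$ times this residual, up to $O_{j+1}$. Player $n$'s value changes by $\psi_n^\top$ times the change in the solution, up to $O_{j+1}$. The direct contribution of $\tau_n\circ f$ is also $O_{j+1}$. This proves the expansion.

For $j=1$, differentiate $FK+P=0$ using (5). This gives

$$\delta K=-F^{-1}\operatorname{own}(B^\top\delta S_n)\,\Phi,\qquad \delta p_n^-=\delta K^\top\psi_n.$$

So the derivative of $S\mapsto p^-$ is $\mathcal L_1$, under the identification $\tau_n(y)=\tfrac12y^\top\delta S_ny$.

It remains to prove surjectivity. Put $\eta=F^{-\top}\Psi$. Let $\eta_n^l$ be player $l$'s block of column $n$, and let $B^l$ be player $l$'s columns of $B$. Define an $N\times N$ matrix of linear forms by

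$$E(\zeta)_{nl}=(B^l\eta_n^l)^\top\zeta .$$

Then $(\mathcal L_j\tau)(\xi)=-(E(\partial)\tau)(\Phi\xi)$. Since $\Phi$ is invertible, it suffices to show that $E(\partial)$ is onto.

Because $B^\top$ is onto, we can choose $\zeta$ so that $B^\top\zeta$ is the indicator vector of the rows that witness transversality. For this $\zeta$, the matrix $E(\zeta)$ is nonsingular. Hence $e=\det E$ is a nonzero homogeneous polynomial of degree $N$.

In the Fischer inner product $\langle a,b\rangle=(a(\partial)b)(0)$ [12], the operator $e(\partial)$ is adjoint to multiplication by $e$, which is injective. So $e(\partial)$ maps homogeneous polynomials of degree $j+N$ onto those of degree $j$. Given a tuple $g$ of degree $j$, solve $e(\partial)v_n=g_n$ for each $n$ and put $\tau=(\operatorname{adj}E)(\partial)v$. Then $\tau$ has degree $j+1$ and $E(\partial)\tau=g$. ∎

### C. Proof of Lemma 3

Choose a linear right inverse $G\mapsto S(G)$ of the map $S\mapsto\operatorname{own}(B^\top S_n)B\in\mathbb F$. For $t>0$ and invertible $G\in\mathbb F$, put $S=S^\circ+tS(G)$. By (5),

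$$F=tG,\qquad P=P^\circ+tP'(G),$$

where $P'$ is linear. By (4) and (6),

$$\Psi_{k-1}(p^-)=Z+(KB_{k-1})^\top\Psi,$$

where $Z$ does not depend on $S$. Hence

$$t\,\Psi_{k-1}(p^-)=tZ-\Big(G^{-1}\big(Y+tP'(G)B_{k-1}\big)\Big)^{\!\top}\Psi. \tag{11}$$

Let $\Theta(t,G)$ stack the own blocks of the columns on the right of (11). This function is smooth through $t=0$, and it equals $tH_{k-1}(p^-)$ for $t>0$.

Put $G_0=Y\Lambda^{-1}$. Its diagonal blocks are identities, so it is regular. Since $G_0^{-1}Y=\Lambda$ is block diagonal,

$$\Theta(0,G_0)=-\Lambda^\top H_k(p)=0.$$

Let $\eta=G_0^{-\top}\Psi$, with columns $\eta_n$. The derivative of $\Theta(0,\cdot)$ at $G_0$ in a direction $X\in\mathbb F$ is $\Lambda^\top\operatorname{own}(X^\top\eta_n)$.

This derivative is onto. Indeed, transversality gives $\eta_n\ne0$, so a symmetric matrix $X_n$ can send $\eta_n$ to any prescribed vector. Form $X$ by taking player $n$'s columns from $X_n$. Then $X\in\mathbb F$ and $\operatorname{own}(X^\top\eta_n)=\operatorname{own}(X_n\eta_n)$.

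The implicit function theorem now gives $G(t)\to G_0$ with $\Theta(t,G(t))=0$. For small $t>0$, we thus have $H_{k-1}(p^-)=0$. The pair $(p,S)$ is nondegenerate, for the following reasons:

- $F=tG(t)$ is regular.
- $tKB_{k-1}\to-\Lambda$, so $K$ has rank $n_u$.
- $tF^{-\top}\Psi\to\eta$, so $F^{-\top}\Psi$ is transversal.
- $\Phi$ is invertible by (7) and condition 1.

Fix such a $t$. If $k=1$, the proof is complete.

For $k\ge2$, we claim that the steerable costates are dense in the affine space $\{H_{k-1}=0\}$. The pairs satisfying $H_{k-1}=0$ and $F_{k-1}=0$ form an affine space that projects onto it. Fix the rows used in condition 3 by a steerable witness. With these rows, conditions 1–3 hold outside the zero set of a polynomial on the space of pairs, and this polynomial is nonzero at the witness. The claim follows.

By Lemma 2, the map $S\mapsto p^-$ is open near the chosen $S$. An arbitrarily small change of $S$ therefore makes $p^-$ steerable, and such a change preserves nondegeneracy. ∎

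### D. Proof of Lemma 4

We first construct functions $W_1,\dots,W_{T+1}$, with $W_{T+1}=0$, whose defects

$$\Delta_k=W_k-\mathcal B_k[W_{k+1}],\qquad 1\le k\le T,$$

are $O_d$. We then absorb the defects into the policies.

*Step 1: gradients and Hessians.* Put $W_k=V_k^\star$ for $k\ge m+2$, and put $p_{m+1}=\nabla V^\star_{m+1}$. For $k=m,\dots,1$, Lemma 3 gives $S_{k+1}$ such that $(p_{k+1},S_{k+1})$ is nondegenerate at stage $k$ and $p_k:=p^-$ is steerable at stage $k-1$. Choose $S_1$ so that $F_0(p_1,S_1)=I$.

For $k=m+1,\dots,1$, let $W_k$ be the quadratic with value $\mathcal B_k[W_{k+1}](\hat x_k)$, gradients $p_k$ and Hessians $S_k$ at $\hat x_k$. All defects are then $O_2$, and they vanish for $k\ge m+2$.

*Step 2: higher terms.* Let $2\le j<d$. Suppose that all defects are $O_j$ and that they vanish for $k\ge m+j$. Each stage $1\le k<m+j$ is nondegenerate and satisfies $k<T$. At each of these stages, Lemma 2 gives a homogeneous $\tau_{k+1}$ of degree $j+1$ such that $\mathcal L_j\tau_{k+1}$ is the degree-$j$ part of $\Delta_k$.

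Add each $\tau_{k+1}$ to $W_{k+1}$. This changes no derivative of $W_{k+1}$ of order at most $j$, and it leaves $W_{T+1}$ untouched. The new defects are $O_{j+1}$ and vanish for $k\ge m+j+1$. By induction, all defects become $O_d$.

*Step 3: policies.* For $k\ge1$, transversality implies that $\Psi_k$ has rank $N$. Choose a homogeneous $h_k$ of degree $d$ such that $\Psi_k^\top h_k$ is the degree-$d$ part of $\Delta_k$. Put

$$\pi_k=\sigma_k[W_{k+1}]+h_k.$$

If $V^\pi_{k+1}=W_{k+1}+O_{d+1}$, then

$$V_k^\pi=\mathcal B_k[W_{k+1}]+\Psi_k^\top h_k+O_{d+1}=W_k+O_{d+1}.$$

By backward induction, this holds for every $k\ge1$.

The policy $\sigma_k[W_{k+1}]$ has zero residual against $W_{k+1}$. Both $h_k$ and $\nabla(V^\pi_{k+1}-W_{k+1})$ are $O_d$, so $r_k=O_d$. Let $\pi_0$ be the affine part of $\sigma_0[W_1]$, which gives $r_0=O_2$ and $F_0=I$. For $k\ge1$, the matrices $F_k$ and $K_k$ are those of nondegenerate pairs, so they have the required properties. ∎

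### E. Proof of Lemma 5

Run the backward pass at $\hat u$, and suppose that $\tilde V_{k+1}=\operatorname{quad}(V^\pi_{k+1})$. Then $\tilde Q_k=\operatorname{quad}(Q_k^\pi)$, so $\tilde F_k=F_k$ and

$$\tilde H_k=r_k(\hat x_k)=0,\qquad \tilde P_k+\tilde F_kK_k=Dr_k(\hat x_k)=0.$$

Hence $\tilde s_k=0$ and $\tilde K_k=K_k$. Since $\pi_k$ is affine, substituting it commutes with $\operatorname{quad}$, and so $\tilde V_k=\operatorname{quad}(V_k^\pi)$. Backward induction proves the first claim.

For the second claim, parametrize nominal trajectories by

$$w_k=\bar u_k-\pi_k(\bar x_k).$$

The map $\bar u\mapsto w$ is a local diffeomorphism, because its Jacobian is block triangular with identity diagonal. It sends $\hat u$ to $0$. Let a superscript $+$ denote the result of one DDP iteration.

Fix $i$, and take $w$ with $\|w\|=\epsilon$ and $w_k=0$ for all $k>i$. We claim that, coefficient by coefficient,

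$$\tilde V_k=\operatorname{quad}(V_k^\pi)_{\bar x_k}+O(\epsilon^2),\qquad k>i. \tag{12}$$

This holds at $k=T+1$. If it holds at $k+1$, then

$$\tilde Q_k=\operatorname{quad}(Q_k^\pi)_{\bar z_k}+O(\epsilon^2). \tag{13}$$

For $k>i$, the point $\bar z_k$ lies on the graph of $\pi_k$, and $r_k=O_3$. Therefore

$$\tilde H_k=r_k(\bar x_k)+O(\epsilon^2)=O(\epsilon^2),\qquad \tilde P_k+\tilde F_kK_k=Dr_k(\bar x_k)+O(\epsilon^2)=O(\epsilon^2).$$

So $\tilde s_k$ and $\tilde K_k-K_k$ are $O(\epsilon^2)$. Because $\pi_k$ is affine, (12) follows at $k$.

In particular, (13) holds at $k=i$. The new point $z_i^+$ solves (3) and lies within $O(\epsilon)$ of both $\bar z_i$ and the target. Thus

$$0=\operatorname{own}\big(\nabla_uQ^\pi_{n,i}(z_i^+)\big)+O(\epsilon^2)=r_i(x_i^+)+F_iw_i^++O(\epsilon^2).$$

Since $r_i=O_2$ and $F_i$ is invertible, $w_i^+=O(\epsilon^2)$.

It follows that $\partial w_i^+/\partial w_j=0$ at $w=0$ whenever $j\le i$. In the variables $w$, the Jacobian of $\mathcal D$ is strictly block upper triangular with $T+1$ block rows. Its $(T+1)$st power is zero. ∎
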